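# A Short Convergence Proof for a Regularization SAA Scheme under MPCC-MFCQ

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Zhang, and Xia studied a regularized sample average approximation (SAA) of a stochastic mathematical program with complementarity constraints (SMPCC), with iid samples, smooth locally dominated data, and a regularization parameter tending to zero. Their main theorem states that a limit of Karush-Kuhn-Tucker (KKT) points at which MPCC-MFCQ holds is almost surely C-stationary, and is S-stationary if certain multiplier terms tend to zero. We give a short, self-contained proof of both statements. The multipliers at every KKT point satisfy two identities, from which the theorem follows by one passage to the limit. In the same setting, we show that accumulation points of global solutions are almost surely optimal if MPCC-MFCQ holds at every feasible point.

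## 1. Introduction

Let $\xi$ be a random vector, and let $f,g,h,G,H$ be functions of $(z,\xi)$, $z\in\mathbb R^n$, with values in $\mathbb R,\mathbb R^p,\mathbb R^q,\mathbb R^m,\mathbb R^m$, respectively. We denote expectations by omitting $\xi$, so that $f(z)=\mathbb E[f(z,\xi)]$, and so on. The associated SMPCC is

$$
\begin{aligned}
\min\quad & f(z)\\
\text{s.t.}\quad & g(z)\le 0,\quad h(z)=0,\quad 0\le G(z)\perp H(z)\ge 0 .
\end{aligned}\tag{1}
$$

Birbil et al. [1] approached this problem by simulation. Given an independent identically distributed (iid) sample $\xi^1,\xi^2,\dots$ of $\xi$, put $\widehat f^N(z)=N^{-1}\sum_{j=1}^N f(z,\xi^j)$, and define the other sample averages likewise. Applying the regularization of Scholtes [2] to the sampled problem gives

$$
\begin{aligned}
\min\quad & \widehat f^N(z)\\
\text{s.t.}\quad & \widehat g^N(z)\le 0,\quad \widehat h^N(z)=0,\\
& \widehat G^N(z)\ge 0,\quad \widehat H^N(z)\ge 0,\quad \widehat G^N(z)\circ\widehat H^N(z)\le t_Ne .
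\end{aligned}\tag{2}
$$

Here $t_N>0$, $e=(1,\dots,1)^T$, and $\circ$ is the componentwise product.

This scheme was used by Meng and Xu [3] and analyzed by Liu and Lin [4] and by Li, Zhang, and Xia [5]. The main result of [5], its Theorem 17, concerns limits of KKT points of (2) as $N\to\infty$ and $t_N\to0$. For smooth locally dominated data, such a limit is almost surely C-stationary if it satisfies the MPCC Mangasarian-Fromovitz constraint qualification (MPCC-MFCQ). It is S-stationary under a further condition on the multipliers. For deterministic problems, C-stationarity was proved by Scholtes [2] under the stronger linear independence condition MPCC-LICQ, and by Hoheisel, Kanzow, and Schwartz [6, Theorem 3.1] under MPCC-MFCQ. Kanzow and Schwartz [7] treated inexact KKT points.

The proofs in [2, 5, 6] sort the indices according to which constraints are active, both along the sequence and at the limit. We show that this is unnecessary. Let $a,b,\delta$ be the multipliers of the last three constraints of (2), and write $G,H$ for the values of $\widehat G^N,\widehat H^N$ at a KKT point. Then $u=a-\delta\circ H$ and $v=b-\delta\circ G$ satisfy

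$$
u\circ G=v\circ H,\qquad u\circ v\ge 0. \tag{3}
$$

These relations contain neither $\delta$ nor $t_N$, and they survive rescaling of $(u,v)$ and passage to the limit. When $G\circ H=0$, they are exactly the conditions that C-stationarity imposes on $(u,v)$.

The other ingredients are known. The combinations $u,v$ are the usual link between the multipliers of an MPCC and those of its smooth reformulations; see [2, 8]. Guo, Lin, and Ye [9] write C-stationarity without index sets. Sign conditions along a sequence underlie the approximate stationarity concepts of Andreani et al. [10]. Normalizing the multipliers together with that of the objective is the classical Fritz John device, as used by McShane [11]. Our contribution is the observation that (3) replaces all of the case analysis.

Section 2 fixes the definitions and proves the law of large numbers that we need. Section 3 proves the main theorem. Sections 4 and 5 are supplements on the other two theorems of [5].

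## 2. Preliminaries

We write $\mathcal J$ for the Jacobian with respect to $z$, $\|\cdot\|$ for the Euclidean norm, and $F=(f,g,h,G,H)$. For $\theta=(\lambda,\mu,u,v)\in\mathbb R^{p+q+2m}$, put

$$
A(z)\theta=\mathcal Jg(z)^T\lambda+\mathcal Jh(z)^T\mu-\mathcal JG(z)^Tu-\mathcal JH(z)^Tv. \tag{4}
$$

The matrix $\widehat A^N(z)$ is defined in the same way from the sample averages.

Let $\bar z$ be feasible for (1), and let $\beta=\{i: G_i(\bar z)=H_i(\bar z)=0\}$. We call $\theta$ *admissible* at $\bar z$ if

$$
\lambda\ge0,\qquad \lambda\circ g(\bar z)=0,\qquad u\circ G(\bar z)=v\circ H(\bar z)=0. \tag{5}
$$

The equations in (5) say that inactive constraints have zero multipliers. The following two definitions are standard; see [12].

**Definition 1.** Suppose that $\nabla f(\bar z)+A(\bar z)\theta=0$ for some admissible $\theta$. The point $\bar z$ is

(i) *C-stationary* if $\theta$ can be chosen with $u_iv_i\ge0$ for all $i\in\beta$;

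(ii) *S-stationary* if $\theta$ can be chosen with $u_i\ge0$ and $v_i\ge0$ for all $i\in\beta$.

**Definition 2.** *MPCC-MFCQ* holds at $\bar z$ if the vectors

$$
\nabla h_i(\bar z)\ \ (1\le i\le q),\qquad \nabla G_i(\bar z)\ \ (G_i(\bar z)=0),\qquad \nabla H_i(\bar z)\ \ (H_i(\bar z)=0)
$$

are linearly independent, and some $d$ orthogonal to all of them satisfies $\nabla g_i(\bar z)^Td<0$ whenever $g_i(\bar z)=0$.

We use this condition only through the implication

$$
\theta\text{ admissible at }\bar z,\quad A(\bar z)\theta=0\qquad\Longrightarrow\qquad\theta=0. \tag{6}
$$

Indeed, $0=d^TA(\bar z)\theta=\sum_i\lambda_i\nabla g_i(\bar z)^Td$ forces $\lambda=0$, and linear independence then gives $(\mu,u,v)=0$.

**Assumption 3.** The map $F(z,\xi)$ is measurable in $\xi$ and, for almost every $\xi$, continuously differentiable in $z$. Every point of $\mathbb R^n$ has a neighborhood on which $\|F(z,\xi)\|+\|\mathcal JF(z,\xi)\|\le\kappa(\xi)$ for some integrable $\kappa$.

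This follows from Assumptions 10 and 11 of [5], which also require second derivatives. The next lemma is a form of the classical uniform law of large numbers [13, Theorem 7.48]. We include the usual argument for completeness.

**Lemma 4.** *Under Assumption 3, the expectation $F(z)$ is continuously differentiable. There is an event $\Omega_0$ of probability one on which every $\widehat F^N$ is continuously differentiable and*

$$
\widehat F^N(z_N)\to F(\bar z),\qquad \mathcal J\widehat F^N(z_N)\to\mathcal JF(\bar z) \tag{7}
$$

*whenever $z_N\to\bar z$ along an infinite set of indices $N$.*

*Proof.* By dominated convergence, $\mathcal JF(z)$ exists, equals $\mathbb E[\mathcal JF(z,\xi)]$, and is continuous. Put $\varrho=(F,\mathcal JF)$. For each open ball $B$ with rational center $c$ and rational radius on which $\varrho$ has an integrable bound, let

$$
w_B(\xi)=\sup_{z\in B}\|\varrho(z,\xi)-\varrho(c,\xi)\|.
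$$

There are countably many such balls. Hence, with probability one, every $F(\cdot,\xi^j)$ is continuously differentiable and the strong law of large numbers holds for all the variables $\varrho(c,\xi)$ and $w_B(\xi)$. On this event, if $z_N\to\bar z\in B$, comparing both $z_N$ and $\bar z$ with $c$ gives

$$
\limsup_N\|\widehat\varrho^N(z_N)-\varrho(\bar z)\|\le2\,\mathbb E[w_B].
$$

As $B$ shrinks to $\bar z$, the right side tends to zero by dominated convergence. $\square$

## 3. Almost Sure Convergence of Stationary Points

Let $z_N$ be feasible for (2), and abbreviate $G^N=\widehat G^N(z_N)$ and $H^N=\widehat H^N(z_N)$. Then $z_N$ is a KKT point if there are multipliers $\mu^N$ and $\lambda^N,a^N,b^N,\delta^N\ge0$ such that

$$
\nabla\widehat f^N(z_N)+\widehat A^N(z_N)(\lambda^N,\mu^N,a^N,b^N)+\mathcal J(\widehat G^N\circ\widehat H^N)(z_N)^T\delta^N=0, \tag{8}
$$

$$
\lambda^N\circ\widehat g^N(z_N)=0,\qquad a^N\circ G^N=b^N\circ H^N=0,\qquad \delta^N\circ(G^N\circ H^N-t_Ne)=0. \tag{9}
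$$

These are conditions (40)–(41) of [5], with the signs of $a^N$ and $b^N$ reversed. The following theorem contains [5, Theorem 17]. The subsequence and its limit may depend on the sample.

**Theorem 5.** *Let Assumption 3 hold and let $t_N\to0$. With probability one, the following is true. Suppose that $z_N$, for $N$ in an infinite set $K$, are KKT points of (2) converging to $\bar z$. Then $\bar z$ is feasible for (1). If MPCC-MFCQ holds at $\bar z$, then:*

(i) *$\bar z$ is C-stationary;*

(ii) *$\bar z$ is S-stationary if, in addition,*

$$
\delta_i^NG_i^N\to0\quad\text{and}\quad\delta_i^NH_i^N\to0 \tag{10}
$$

*for all $i\in\beta\cap J_0$, where $J_0=\{i:G_i^NH_i^N=t_N\text{ for infinitely many }N\in K\}$.*

*Proof.* We work on $\Omega_0$. Passing to the limit in the constraints of (2) shows that $\bar z$ is feasible. Put

$$
u^N=a^N-\delta^N\circ H^N,\qquad v^N=b^N-\delta^N\circ G^N,\qquad \theta^N=(\lambda^N,\mu^N,u^N,v^N).
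$$

By the product rule, (8) reads

$$
\nabla\widehat f^N(z_N)+\widehat A^N(z_N)\theta^N=0. \tag{11}
$$

Since $a_i^NG_i^N=b_i^NH_i^N=0$, multiplying out gives, for every $i$,

$$
u_i^NG_i^N=-\delta_i^NG_i^NH_i^N=v_i^NH_i^N, \tag{12}
$$

$$
u_i^Nv_i^N=a_i^Nb_i^N+(\delta_i^N)^2G_i^NH_i^N\ge0. \tag{13}
$$

Let $r_N=\|(1,\theta^N)\|\ge1$. Along a subsequence, $(1,\theta^N)/r_N$ converges to a unit vector $(\tau,\theta)$, where $\theta=(\lambda,\mu,u,v)$, $\tau\ge0$, and $\lambda\ge0$. Divide (11), (12), and the first equation of (9) by $r_N$, and divide (13) by $r_N^2$. By (7), in the limit

$$
\tau\nabla f(\bar z)+A(\bar z)\theta=0,\qquad u\circ G(\bar z)=v\circ H(\bar z),\qquad \lambda\circ g(\bar z)=0,\qquad u\circ v\ge0.
$$

For each $i$, one of $G_i(\bar z)$ and $H_i(\bar z)$ is zero, so both sides of the second equation vanish. Thus $\theta$ is admissible. If $\tau=0$, then (6) gives $\theta=0$, although $(\tau,\theta)$ is a unit vector. Hence $\tau>0$, and the multiplier $\theta/\tau$ proves (i).

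For (ii), note that (9) gives $\delta_i^N=0$ for all large $N\in K$ when $i\notin J_0$. So (10) holds for every $i\in\beta$. Since $u_i^N/r_N\ge-\delta_i^NH_i^N$ and $v_i^N/r_N\ge-\delta_i^NG_i^N$, we obtain $u_i\ge0$ and $v_i\ge0$ for all $i\in\beta$. $\square$

**Remark 6.** The proof in [5] splits (8) into eight blocks and estimates quotients of $G_i^N$ and $H_i^N$. It bounds the multipliers by means of the Clarke subdifferential and Yen's dual form of a generalized Robinson condition [14], and then checks signs by cases.

The most direct earlier proof known to us is the deterministic one in [6]. It defines new multipliers piecewise, according to the supports of the KKT multipliers and the index sets at $\bar z$, which leaves remainder terms in the gradient equation. It then proves by contradiction that the new multipliers and the coefficients of the remainders are bounded, takes a second limit, and excludes the wrong sign patterns on $\beta$.

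In the proof above, one formula defines the multipliers for all indices, and (11) has no remainder. Identity (12) gives the support conditions and identity (13) gives the signs, in the same limit. No component of $\delta^N$ has to be bounded. For deterministic data, (7) is just continuity, so the argument also proves [6, Theorem 3.1].

**Remark 7.** The proof of (i) uses neither the sign of $\delta^N$ nor the last equation of (9). It therefore applies unchanged when the last constraint of (2) is replaced by $\widehat G^N\circ\widehat H^N=t_Ne$ or by $(\widehat G^N)^T\widehat H^N\le t_N$. It also applies when that constraint is replaced by a penalty term $\rho_N(\widehat G^N)^T\widehat H^N$ in the objective, provided that the limit is assumed feasible. In that case $\delta^N=\rho_Ne$.

## 4. Almost Sure Convergence of Optimal Solutions

Theorem 16 of [5] treats global solutions under MPCC-LICQ, using the Aubin property, Brouwer's theorem, and epiconvergence. Here too (6) and (7) suffice. The next proposition is a stability statement of the type proved by Robinson [15]. We obtain it by a standard penalty argument in the manner of [11].

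**Proposition 8.** *Let Assumption 3 hold, and let $y$ be a feasible point of (1) satisfying MPCC-MFCQ. On $\Omega_0$, there are points $y_N\to y$ that are feasible for (2) for all large $N$.*

*Proof.* Let $P$ and $Q$ be the coordinate projections of $\mathbb R^m$ that keep the indices with $G_i(y)=0$ and $H_i(y)=0$, respectively, and set the other coordinates to zero. Put

$$
R_N(z)=\bigl(\max\{\widehat g^N(z),0\},\ \widehat h^N(z),\ -P\widehat G^N(z),\ -Q\widehat H^N(z)\bigr).
$$

The gradient of $\frac12\|R_N\|^2$ is $\widehat A^NR_N$. Let $y_N$ minimize the continuous coercive function $\|R_N(z)\|+\|z-y\|^2$. Then $\|y_N-y\|^2\le\|R_N(y)\|\to0$.

Suppose that $R_N(y_N)\ne0$ for infinitely many $N$. For these $N$, the minimized function is differentiable at $y_N$, so

$$
\widehat A^N(y_N)\frac{R_N(y_N)}{\|R_N(y_N)\|}+2(y_N-y)=0.
$$

Any accumulation point $\theta$ of $R_N(y_N)/\|R_N(y_N)\|$ is then a unit vector with $A(y)\theta=0$. It is admissible at $y$, by the choice of $P,Q$ and because $g_i(y)<0$ implies $\widehat g_i^N(y_N)<0$ for large $N$. This contradicts (6).

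Hence $R_N(y_N)=0$ for large $N$. Every index is kept by $P$ or $Q$, so $\widehat G^N(y_N)\circ\widehat H^N(y_N)=0$. The components of $\widehat G^N(y_N)$ and $\widehat H^N(y_N)$ that are not kept have positive limits. Thus $y_N$ is feasible for (2) for large $N$. $\square$

**Theorem 9.** *Let Assumption 3 hold, let $t_N\to0$, and let MPCC-MFCQ hold at every feasible point of (1). With probability one, every accumulation point $\bar z$ of global solutions $z_N$ of (2) is a global solution of (1).*

*Proof.* On $\Omega_0$, the point $\bar z$ is feasible by (7). For any feasible $y$, take $y_N$ from Proposition 8. Along a subsequence with $z_N\to\bar z$,

$$
f(\bar z)=\lim\widehat f^N(z_N)\le\lim\widehat f^N(y_N)=f(y).\qquad\square
$$

## 5. On Existence and Exponential Convergence Rate

Theorem 20 of [5] asserts, under additional assumptions, that (a) KKT points of (2) converging to a given C-stationary point exist almost surely for all large $N$, and (b) their deviation probabilities decay exponentially. We do not reprove it, because both parts need stronger hypotheses than those stated there.

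In each example below, Assumptions 10–12 of [5] hold, and the origin is an S-stationary point at which $\beta=\emptyset$ and the active gradients form a basis of $\mathbb R^n$. So MPCC-LICQ holds, and the strict complementarity and second-order conditions of [5, Definitions 8 and 9] hold vacuously. We write $\bar\xi_N$ for the sample mean.

**Example 1.** Let $n=2$, $f=\xi z_1-z_1^2/2+z_2$, $g=-z_1$, $G=z_2$, and $H=1$, where $\xi=\pm1$ with equal probabilities. A KKT point of (2) must satisfy $z_1\ge0$ and $\lambda^N=\bar\xi_N-z_1\ge0$. None exists when $\bar\xi_N<0$, which almost surely happens infinitely often. Thus (a) fails.

**Example 2.** Let $n=1$, $f=z$, $G=z-\xi$, and $H=1$, where $\xi$ is symmetric and $\operatorname{Prob}\{\xi\ge s\}=1/(2s^2)$ for $s\ge1$. Equation (8) gives $a^N=1+\delta^N>0$, so the only KKT point is $z_N=\bar\xi_N$. For $N\varepsilon\ge1$,

$$
\operatorname{Prob}\{z_N\ge\varepsilon\}\ge\operatorname{Prob}\{\xi^1\ge N\varepsilon\}\,\operatorname{Prob}\{\xi^2+\dots+\xi^N\ge0\}\ge\frac1{4N^2\varepsilon^2}.
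$$

Thus (b) fails. The moment conditions in [5, Assumption 12] restrict only the objective and allow heavy tails in the constraints.

## 6. Conclusion

Every KKT point of the regularized SAA problem satisfies the relations (3). For iid samples, continuously differentiable locally dominated data, and $t_N\to0$, one normalized limit of these relations gives almost sure C-stationarity of limit points under MPCC-MFCQ. The same limit gives S-stationarity under the additional condition (10). Apart from elementary calculus and compactness of the unit sphere, the proof uses only dominated convergence and the strong law of large numbers.
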